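# How the number of objectives determines the stability of efficient sets under probability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex stochastic programs with $l$ strongly convex expected objectives and individual probability constraints with random right-hand sides. When the constraints are estimated from $N$ independent observations, the usual stability argument gives the Hausdorff rate $N^{-1/4}$ for the efficient set. We ask what the rate is at almost every vector of reliability levels satisfying Slater's condition. We assume absolutely continuous marginals and integrands whose Lipschitz modulus has a moment of order greater than $3/2$. For two objectives the error is $o_P(N^{-1/3})$, and a nonincreasing sequence can be a lower bound for it on a set of levels of positive measure exactly when its cubes are summable. For three objectives the worst rate is $N^{-1/4}(\log N)^{-1/2}$, up to powers of $\log\log N$. For four or more it is $N^{-1/4}$. The Pareto front obeys the same classification, shifted by one objective. The lower bounds hold at every reliability level, in examples whose objectives are squared distances and which have a single linear probability constraint.

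**Keywords** Multiobjective stochastic programming · Efficient set · Pareto front · Probability constraints · Hölder stability · Empirical quantiles

**Mathematics Subject Classification** 90C15 · 90C29 · 90C31

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector on a probability space $(\Omega,\mathcal S,P)$, with distribution function $F$ and marginals $F_j$. Let $X\subset R^n$ be a nonempty compact convex set, and let $g_i(x,z)$, $i=1,\dots,l$, and $\bar g_j(x)$, $j=1,\dots,s$, be convex in $x$. For reliability levels $\alpha\in(0,1)^s$ we consider the problem

$$\begin{aligned}&\text{Find}\quad\min \mathsf E_Fg_i(x,\xi),\quad i=1,\dots,l,\quad\text{subject to}\quad x\in X_F,\\ &X_F=\{x\in X:\ P[\bar g_j(x)\le\xi_j]\ge\alpha_j,\ j=1,\dots,s\}.\end{aligned}\tag{1}$$

Write $f_i=\mathsf E_Fg_i(\cdot,\xi)$ and $f=(f_1,\dots,f_l)$. Let $\bar{\mathcal X}$ be the set of properly efficient points of (1). Let $\bar{\mathcal X}_N$ be the corresponding set when the empirical distribution function $F^N$ replaces $F$ in both the objectives and the constraints. With $\Delta$ denoting the Hausdorff distance, the errors in the efficient set and in the Pareto front are

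$$R_N^{\rm set}=\Delta[\bar{\mathcal X},\bar{\mathcal X}_N],\qquad R_N^{\rm front}=\Delta[f(\bar{\mathcal X}),f(\bar{\mathcal X}_N)].$$

Kaňková (2016) studies these errors for strongly convex objectives and $X_F=X$. For thin tails her rates are $N^{-\beta}$, $\beta<1/4$, for both errors and every $l$. She closes by proposing an extension to constraints of the form (1), building on her one-objective results (Kaňková 2012).

Such constraints depend on $F$ only through a vector of quantiles, which is estimated at the rate $N^{-1/2}$. The argument from strong convexity takes a square root and gives $N^{-1/4}$. For one objective this loss is exceptional. By the theorem of Alexandrov (1939), applied to the value function, the solution is pointwise Lipschitz at almost every right-hand side. An efficient set, however, consists of a continuum of such solutions, each with its own exceptional right-hand sides. *Is the square root still exceptional for the whole efficient set?*

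The answer depends on the number of objectives. Throughout the paper we put

$$k=l\ \text{ for the efficient set},\qquad k=l-1\ \text{ for the front}.\tag{2}$$

Under Assumptions C.1–C.3 below, with a moment of order $p>3/2$, the following holds at almost every $\alpha$ satisfying Slater's condition.

| $k$ | Order of the error in probability | Sharpness |
|---|---|---|
| $\le1$ | $N^{-1/2}$, plus the error from estimating the objectives | the rate of the quantiles |
| $2$ | $o(N^{-1/3})$ | a monotone lower bound $\delta_N$ is possible iff $\sum\delta_N^3<\infty$ |
| $3$ | $N^{-1/4}(\log\log N/\log N)^{1/2}$ | sharp up to a power of $\log\log N$ |
| $\ge4$ | $N^{-1/4}$ | sharp |

In our examples the efficient set is the metric projection of a simplex onto a compact convex set cut by a moving half-space. With a tetrahedron, the efficient sets at any two levels $v,v'\in(0,1)$ can be at distance of exact order $|v-v'|^{1/2}$.

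Henrion and Römisch (2004) prove Hölder stability of solution sets under a probability constraint for one objective, and Lipschitz stability for certain linear-quadratic models. Vogel (1999, 2014) gives convergence results and confidence sets for multiobjective problems. Hunter and Pasupathy (2022) and Liu et al. (2024) prove central limit theorems for efficient sets of regular problems with estimated objectives. Regularity under almost every perturbation is known for one-objective problems with smooth or semialgebraic data (Spingarn and Rockafellar 1979; Drusvyatskiy et al. 2016). We know of no earlier result in which the almost-everywhere exponent depends on the number of objectives. The one-objective bound and the general square-root bound are standard, and we include them for comparison.

The mechanism is related to the failure of Sard's theorem for functions of low smoothness. Our examples adapt the Cantor-type construction of Whitney (1935), and the upper bounds count nearly critical values in the spirit of Yomdin (1983). For $k=3$ we need a quantitative form of an obstruction found by Besicovitch and Schoenberg (1961).

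Section 2 contains auxiliary assertions. Section 3 treats deterministic stability and Sect. 4 empirical estimates. The examples are constructed in Sect. 5, and Sect. 6 discusses what remains open.

## 2 Definitions and auxiliary assertions

We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. Positive constants $c,C$ may depend on the problem and change from line to line. Cubes are closed and parallel to the axes. Outer probability is understood wherever measurability is in question. We use the following assumptions.

**C.1** The functions $\bar g_j$ are finite and convex on $R^n$. The map $f$ is $L$-Lipschitz on $X$. There is $\rho>0$ such that every $f_i-\rho|\cdot|^2$ is convex on $X$.

**C.2** The sample is independent with distribution $F$, and every $F_j$ is absolutely continuous.

**C.3** Every $g_i(x,z)$ is convex in $x\in X$ and integrable in $z$. Moreover, $|g_i(x,z)-g_i(x',z)|\le\Gamma(z)|x-x'|$ on $X$, where $\mathsf E_F\Gamma(\xi)^p<\infty$ for some $p\in(1,2]$.

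The components of $\xi$ may be arbitrarily dependent. Strong convexity is required only of the expected objectives.

### 2.1 Deterministic multiobjective problems

For $v\in R^s$ let $X(v)=\{x\in X:\bar g(x)\le v\}$. Let $V$ be the open set of those $v$ for which some $x\in X$ satisfies $\bar g_j(x)<v_j$ for all $j$. Let $\Lambda$ be the closed unit simplex in $R^l$. For $\lambda\in\Lambda$ and nonempty $X(v)$, denote by $x(\lambda,v)$ the minimizer of $\langle\lambda,f\rangle$ on $X(v)$, and by $\varphi(\lambda,v)$ the minimum. The function $\varphi(\lambda,\cdot)$ is convex.

Under C.1 the efficient set on $X(v)$ is $E(v)=\{x(\lambda,v):\lambda\in\Lambda\}$. Put

$$H^{\rm set}(v,v')=\Delta[E(v),E(v')],\qquad H^{\rm front}(v,v')=\Delta[f(E(v)),f(E(v'))],$$

$$D(v,v')=\max_{\lambda\in\Lambda}|x(\lambda,v)-x(\lambda,v')|.$$

Clearly $H^{\rm set}\le D$.

**Proposition 1** *Let C.1 hold and let $Q\subset V$ be a cube. There are $B>0$ and Lagrange multipliers $\mu(\lambda,v)\in[0,B]^s$ with the following property. If $x,\mu$ correspond to $(\lambda,v)\in\Lambda\times Q$ and $x',\mu'$ to $(\lambda',v')\in\Lambda\times Q$, then*

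$$\rho|x(\lambda,v')-x|^2\le\varphi(\lambda,v')-\varphi(\lambda,v)+\langle\mu,v'-v\rangle,\tag{3}$$

$$2\rho|x'-x|^2\le\langle\mu-\mu',v'-v\rangle+L|\lambda-\lambda'||x'-x|.\tag{4}$$

*Proof* The lowest corner of $Q$ has a Slater point, and this point serves all of $Q$. Hence multipliers exist and are uniformly bounded. The point $x$ minimizes the strongly convex function $\langle\lambda,f\rangle+\langle\mu,\bar g-v\rangle$ on $X$, with value $\langle\lambda,f(x)\rangle$. Since $\bar g(x')\le v'$, it follows that

$$\rho|x'-x|^2\le\langle\lambda,f(x')-f(x)\rangle+\langle\mu,v'-v\rangle.$$

For $\lambda'=\lambda$ this is (3). Adding the inequality with the two points interchanged gives (4). □

By (3), $\varphi$ is Lipschitz in $v\in Q$, uniformly in $\lambda$. By (4), $x(\lambda,v)$ is $L/(2\rho)$-Lipschitz in $\lambda$, and

$$D(v,v')\le C|v-v'|^{1/2},\qquad \langle\mu'-\mu,v'-v\rangle\le\frac{L^2}{8\rho}|\lambda-\lambda'|^2.\tag{5}$$

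In a convex problem, the properly efficient points are exactly the minimizers of weighted sums with positive weights (Geoffrion 1968). They are therefore dense in $E(v)$, and restricting to them changes neither Hausdorff distance.

### 2.2 A packing inequality in the plane

Call a sequence $q_1,\dots,q_m\in R^2$ *spread* if $|q_i-q_{i'}|^2\ge|i-i'|$ for all $i,i'$. Its diameter is at least $\sqrt{m-1}$. We need to gain a logarithm.

**Proposition 2** *A spread sequence of length $m$ has diameter at least $c\sqrt m\log m$, where $c>0$ is an absolute constant.*

*Proof* Put $\varrho(y)=\min_i|y-q_i|$ and $O_j=\{\varrho<2^j\}$. For $J\ge0$, let $b_J$ be the infimum of $\operatorname{vol}(O_J)/m$ over all spread sequences of length $m\ge4^{J+1}$. The open discs of radius $1/2$ about the points are disjoint, so $b_J\ge\pi/4$.

Fix such a sequence and $2\le j\le J$. Let $W_i$ be the Voronoi cell of $q_i$, intersected with the disc of radius $2^j$ about $q_i$. Cut the indices into consecutive groups of length $4^j$, using a uniformly random offset. At least $m/(2\cdot4^j)$ groups are complete. For each complete group $I$, put $U_I=\bigcup_{i\in I}W_i$.

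The middle half of $I$ is a spread sequence of length $4^j/2$. Its points are at distance at least $2^{j-1}$ from all points with indices outside $I$. Its open $2^{j-2}$-neighbourhood therefore lies in $U_I$, so $\operatorname{vol}(U_I)\ge b_{j-2}4^j/2$. The isoperimetric inequality gives

$$\sum_I\operatorname{Per}(U_I)\ge m2^{-j}\sqrt{b_{j-2}}.\tag{6}$$

We next bound the expectation of this sum from above. The boundary of $W_i$ consists of circular arcs and segments. Let $\mathbf n$ be its outer normal, and put $\Phi_i(y)=|y-q_i|\langle y-q_i,\mathbf n\rangle$. On the arcs, $\Phi_i=4^j$. On a segment shared with $W_{i'}$,

$$\Phi_i\ge|q_i-q_{i'}|^2/4\ge|i-i'|/4.$$

That segment contributes to (6) only if $i$ and $i'$ are in different groups, which has probability at most $|i-i'|4^{-j}$. Since $\operatorname{div}(|y|y)=3|y|$, the divergence theorem gives

$$\mathsf E\sum_I\operatorname{Per}(U_I)\le4^{1-j}\sum_i\int_{\partial W_i}\Phi_i=12\cdot4^{-j}\int_{O_j}\varrho.$$

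Thus $m\sqrt{b_{j-2}}\le12\int_{O_j}2^{-j}\varrho$. Sum over $j$ and use $\sum_j2^{-j}\varrho\,1_{\{\varrho<2^j\}}\le2$. Taking the infimum over sequences, we obtain

$$24b_J\ge\sum_{j=0}^{J-2}\sqrt{b_j}.$$

Since $J(J-1)/2\ge(J+1)^2/9$ for $J\ge2$, induction yields $b_J\ge((J+1)/216)^2$.

Finally, for $m\ge4$ choose $J$ with $4^{J+1}\le m<4^{J+2}$. The set $O_J$ has area at least $mb_J$ and lies in a disc whose radius is twice the diameter of the sequence. This proves the assertion, the case $m<4$ being trivial. □

### 2.3 Empirical quantiles and empirical objectives

Let $v(\alpha)$ be the vector with coordinates $\sup\{z:P[\xi_j\ge z]\ge\alpha_j\}$, and let $v^N$ be the corresponding vector for $F^N$. Then $X_F=X(v(\alpha))$ and $X_{F^N}=X(v^N)$.

The map $\alpha\mapsto v(\alpha)$ carries Lebesgue measure to the product $\pi$ of the marginal laws. Under C.2, $\pi$ is absolutely continuous. Hence a property that holds at almost every $v$ holds at $v(\alpha)$ for almost every $\alpha$.

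**Proposition 3** *Let C.2 hold. For almost every $\alpha$, with $v=v(\alpha)$, we have $|v^N-v|=O_P(N^{-1/2})$. Moreover, for each $K>0$ there is $C$ such that*

$$P[v^N\in A]\le CN^{s/2}\operatorname{vol}(A)+o(1)$$

*uniformly over Borel sets $A\subset\{w:|w-v|\le KN^{-1/2}\}$.*

*Proof* For almost every $\alpha$, each $F_j$ has a finite positive derivative at $v_j$, and $v$ is a Lebesgue point of the density of $\pi$. The first property gives asymptotic normality of each sample quantile (Serfling 1980, Sect. 2.3.3). The second gives $\pi(A)\le C\operatorname{vol}(A)+o(N^{-s/2})$ uniformly in $A$.

Let $Y(w)=(1_{\{\xi_j<w_j\}})_{j\le s}$, so that $\mathsf EY(v)=\mathbf 1-\alpha$. Discard those $\alpha$ for which this vector lies in one of the finitely many proper affine subspaces spanned by points of $\{0,1\}^s$. Then the law of $Y(v)$ charges $s+1$ affinely independent points. For $w$ near $v$, the law of $Y(w)$ is consequently a mixture in which the uniform law on these points has a fixed positive weight.

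In a sum of at least $N-s$ independent copies of $Y(w)$, at least $cN$ terms come from this uniform component, except with exponentially small probability. Given the number of these terms, their sum determines their multinomial counts. Hence every atom of the whole sum has mass $O(N^{-s/2})$. The same argument for any two coordinates gives $O(N^{-1})$.

Each $v_j^N$ is an order statistic of fixed rank and is almost surely supplied by exactly one observation. Suppose first that $s$ distinct observations supply the $s$ coordinates. There are at most $N^s$ choices of them. For each choice, the vector $w$ of the relevant coordinates has law $\pi$. Given the chosen observations, the equality $v^N=w$ prescribes the sum of $Y(w)$ over the others. This case therefore contributes at most $CN^{s/2}\pi(A)$.

If one observation supplies two coordinates, it must lie within $KN^{-1/2}$ of $v$ in both. Conditioning on it, we see that this case contributes at most $CN\cdot N^{-1/2}\cdot N^{-1}=o(1)$. □

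The next assertion is a routine covering estimate; compare Davis and Drusvyatskiy (2022). Put

$$\eta_N=(\log N/N)^{1-1/p}.$$

**Proposition 4** *Let C.1–C.3 hold. Uniformly over $\lambda\in\Lambda$ and $w\in V$, all minimizers of $\sum_i\lambda_i\mathsf E_{F^N}g_i(\cdot,\xi)$ on $X(w)$ are within $O_P(\eta_N)$ of $x(\lambda,w)$.*

*Proof* Take an $\eta_N^2$-net of $X$ of cardinality polynomial in $N$. For distinct net points consider the quotients $(g_i(x,\xi)-g_i(x',\xi))/|x-x'|$, which are bounded in absolute value by $\Gamma$. Split them according to whether $\Gamma\le T=(N/\log N)^{1/p}$.

The truncated parts have variance at most $CT^{2-p}$. By Bernstein's inequality and a union bound, their largest empirical deviation is $O_P(\eta_N)$. The deviations of the remaining parts are bounded by $(\mathsf E_{F^N}+\mathsf E_F)\Gamma1_{\{\Gamma>T\}}$, which has mean $O(T^{1-p})=O(\eta_N)$. Passing from the net to $X$, we get

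$$|(\mathsf E_{F^N}-\mathsf E_F)(g_i(x,\xi)-g_i(x',\xi))|\le Z_N\eta_N(|x-x'|+\eta_N)$$

for all $i,x,x'$, with $Z_N=O_P(1)$. By strong convexity of $\langle\lambda,f\rangle$, the distance $d$ in the assertion satisfies $\rho d^2\le Z_N\eta_N(d+\eta_N)$. □

## 3 Problem analysis: stability at almost every level

Throughout this section C.1 holds.

**Proposition 5** *For almost every $v\in V$, as $h=|v'-v|\to0$,*

$$D(v,v')=\begin{cases}O(h),&l=1,\\ O\big(h^{2/3}(\log\frac1h)^{1/2}\big),&l=2,\\ O\big((h\log\log\frac1h\,/\log\frac1h)^{1/2}\big),&l=3.\end{cases}$$

*Proof* It suffices to consider $v$ in a cube $Q'$ contained in the interior of a cube $Q\subset V$. For small $h>0$ put

$$S(v,h)=\max_{j,\lambda}\frac{\varphi(\lambda,v+he_j)+\varphi(\lambda,v-he_j)-2\varphi(\lambda,v)}h.$$

By convexity, $S$ is nondecreasing in $h$. The right-hand side of (3) is a nonnegative convex function of $v'$ and is at most $hS(v,h)$ at the points $v\pm he_j$. Therefore

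$$\rho D(v,v')^2\le hS(v,h)\qquad\text{if }\|v'-v\|_1\le h.\tag{7}$$

For $l=1$, Alexandrov's theorem gives $S(v,h)=O(h)$ almost everywhere.

For $l=2,3$ we estimate the measure of $\{S(\cdot,h)\ge2r\}$, where $0<r\le1$. Fix a line parallel to $e_j$ and denote its points by their $j$th coordinate $\tau$. Let $Z$ be the set of its points in $Q'$ at which the $j$th quotient is at least $2r$ for some $\lambda$. By (3), this quotient is at most $\mu_j(\lambda,\tau-h)-\mu_j(\lambda,\tau+h)$. Thus to each $\tau\in Z$ we can assign a weight $\lambda$ and an integer $q\in[0,B/r]$ with

$$\mu_j(\lambda,\tau+h)\le qr,\qquad\mu_j(\lambda,\tau-h)\ge(q+1)r.$$

Take a maximal $3h$-separated subset of $Z$. Let $\tau_1<\dots<\tau_m$ be its points with a given $q$, and let $\lambda^1,\dots,\lambda^m$ be their weights. For $i<i'$, apply the second inequality of (5) to $(\lambda^i,\tau_i+h)$ and $(\lambda^{i'},\tau_{i'}-h)$. This gives

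$$rh(i'-i)\le C|\lambda^i-\lambda^{i'}|^2.$$

If $l=2$, the weights lie on a segment, so $m\le C(rh)^{-1/2}$. If $l=3$, they lie in a triangle, and Proposition 2 gives $m\log^2m\le C/(rh)$. In that case $m\le C/(rh\log^2\frac1h)$.

The length of $Z$ is at most $6h(B/r+1)$ times the bound on $m$. By Fubini's theorem,

$$\operatorname{vol}\{v\in Q':S(v,h)\ge2r\}\le\begin{cases}Ch^{1/2}r^{-3/2},&l=2,\\ Cr^{-2}(\log\frac1h)^{-2},&l=3.\end{cases}$$

For $l=2$ take $(h,r)=(2^{-\nu},\nu2^{-\nu/3})$, and for $l=3$ take $(h,r)=(\exp(-2^\nu),\nu2^{-\nu})$. In both cases the bounds are summable over large integers $\nu$. The Borel–Cantelli lemma, the monotonicity of $S$ and (7) complete the proof. □

For two objectives the sharp statement is an integral one. Its proof uses maximal functions in a way similar to Nguyen (2006).

**Proposition 6** *If $l=2$, then for every cube $Q\subset V$,*

$$\int_Q\int_Q\frac{D(v,v')^3}{|v-v'|^{s+2}}\,dv\,dv'<\infty.$$

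*Proof* Identify $\Lambda$ with $[0,1]$. We first work on a segment $I\subset Q$ parallel to $e_j$, again with coordinate $\tau$. For $\tau<\tau'$, (4) gives

$$2\rho\,\frac{|x(\lambda,\tau')-x(\lambda,\tau)|^2}{\tau'-\tau}\le\mu_j(\lambda,\tau)-\mu_j(\lambda,\tau').$$

Over any partition of $I$ the right-hand sides sum to at most $B$. By F. Riesz's criterion, $x(\lambda,\cdot)$ is absolutely continuous and $\int_I|\partial_\tau x|^2\le C$. Put

$$M(\lambda,\tau)=\sup_{\tau'\in I\setminus\{\tau\}}\frac{|x(\lambda,\tau')-x(\lambda,\tau)|}{|\tau'-\tau|}.$$

This function is lower semicontinuous. The Hardy–Littlewood maximal inequality in $L^2$ gives $\int_0^1\int_IM^2\,d\tau\,d\lambda\le C$.

Fix $\tau$, and let $M^*$ be the left-continuous decreasing rearrangement of $M(\cdot,\tau)$, extended by zero beyond 1. Suppose that $D(\tau,\tau')>2\delta$. Since $x$ is Lipschitz in $\lambda$ and $\delta\le\operatorname{diam}X$, we have $|x(\lambda,\tau')-x(\lambda,\tau)|\ge\delta$ on an interval of weights of length $c\delta$. Hence $|\tau'-\tau|\ge\delta/M^*(c\delta)$. It follows that

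$$\begin{aligned}\int_I\frac{D(\tau,\tau')^3}{|\tau'-\tau|^3}\,d\tau'&=24\int_0^\infty\delta^2\int_{\{D(\tau,\cdot)>2\delta\}}\frac{d\tau'}{|\tau'-\tau|^3}\,d\delta\\ &\le24\int_0^\infty M^*(c\delta)^2\,d\delta=C\int_0^1M(\lambda,\tau)^2\,d\lambda.\end{aligned}$$

Thus $\int_I\int_ID^3|\tau'-\tau|^{-3}\le C$, uniformly in $I$.

Now pass from $v$ to $v'$ by changing one coordinate at a time. Then $D(v,v')^3$ is at most $s^2$ times the sum of the cubed distances of the $s$ steps. The $j$th step involves only $s+1$ of the $2s$ variables. Integrating $|v-v'|^{-s-2}$ over the other $s-1$ gives at most $C|v_j-v_j'|^{-3}$. The estimate on segments finishes the proof. □

We turn to the front. For smooth strongly convex problems, the faces of the Pareto set and front are known to correspond to subproblems under a rank condition (Hamada et al. 2020). The following estimate is a quantitative statement of the same kind, and it needs neither smoothness nor a rank condition.

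**Proposition 7** *Let $D_i$ denote $D$ for the problem with the $i$th objective deleted, with $D_1=0$ if $l=1$. On every cube $Q\subset V$,*

$$H^{\rm front}(v,v')\le C|v-v'|+L\max_iD_i(v,v').$$

*Proof* For $\sigma\in[0,1]$ put $y_\sigma(\lambda)=(1-\sigma)f(x(\lambda,v))+\sigma f(x(\lambda,v'))$. Since minimizers are unique,

$$\langle\lambda,y_\sigma(\lambda')\rangle\ge\langle\lambda,y_\sigma(\lambda)\rangle,\quad\text{with equality only if }y_\sigma(\lambda')=y_\sigma(\lambda).\tag{8}$$

Fix $q\in y_0(\Lambda)$ and define

$$t_\sigma=\max_{\lambda\in\Lambda}\langle\lambda,y_\sigma(\lambda)-q\rangle,\qquad q_\sigma=q+t_\sigma\mathbf 1.$$

Then $t_\sigma$ is continuous and $t_0=0$. The Lipschitz property of $\varphi$ gives $|t_\sigma|\le C|v-v'|$.

Suppose that the maximum is attained at a weight $\lambda$ with positive coordinates. We claim that $q_\sigma=y_\sigma(\lambda)$. For every $\lambda'$ we have $\langle\lambda',y_\sigma(\lambda')-q_\sigma\rangle\le0$, whereas (8) gives $\langle\lambda,y_\sigma(\lambda')-q_\sigma\rangle\ge0$. Subtract, divide by $|\lambda'-\lambda|$, and let $\lambda'\to\lambda$ along each direction in $\Lambda$. This shows that $y_\sigma(\lambda)-q_\sigma$ is a multiple of $\mathbf 1$. It is also orthogonal to $\lambda$, so it vanishes.

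If this situation occurs at $\sigma=1$, then $q$ is within $C|v-v'|$ of $y_1(\Lambda)$.

Otherwise, let $\sigma$ be the least parameter for which the maximum is attained at some $\lambda$ with a zero coordinate, say $\lambda_i=0$. Then $q_\sigma\in y_\sigma(\Lambda)$. Indeed, this holds by the choice of $q$ if $\sigma=0$, and by the claim and a passage to the limit if $\sigma>0$. Since $\langle\lambda,q_\sigma\rangle=\langle\lambda,y_\sigma(\lambda)\rangle$, (8) gives $q_\sigma=y_\sigma(\lambda)$. Hence

$$|q-y_1(\lambda)|\le C|v-v'|+|y_0(\lambda)-y_1(\lambda)|\le C|v-v'|+LD_i(v,v').$$

Interchanging $v$ and $v'$ completes the proof. □

From now on $H$ and $R_N$ refer either to the set or to the front, and $k$ is given by (2).

**Theorem 1** *Let C.1 hold.*

1. *On every cube $Q\subset V$ we have $H(v,v')\le C|v-v'|^{1/2}$.*
2. *If $k\le1$, $k=2$ or $k=3$, then at almost every $v\in V$ the function $H(v,\cdot)$ satisfies, respectively, the first, second or third bound of Proposition 5.*
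3. *If $k=2$, then $\int_Q\int_QH(v,v')^3|v-v'|^{-s-2}\,dv\,dv'<\infty$ for every cube $Q\subset V$.*

*Proof* Use (5) and Propositions 5 and 6. For the set, apply them to $D\ge H^{\rm set}$. For the front, apply them to each $D_i$ and use Proposition 7. □

## 4 Empirical estimates

**Theorem 2** *Let C.1–C.3 hold. For almost every $\alpha$ with $v(\alpha)\in V$, the following assertions hold.*

1. *If $k\le1$, then $R_N=O_P(\eta_N)$. If the $g_i$ do not depend on $z$, then $R_N=O_P(N^{-1/2})$.*
2. *If $k=2$ and $p>3/2$, then $R_N=o_P(N^{-1/3})$. Moreover, every sequence $\delta_N>0$ with $\liminf_NP[R_N\ge\delta_N]>0$ satisfies $\sum_N\delta_N^3<\infty$.*
3. *If $k=3$ and $p>4/3$, then $R_N=O_P\big(N^{-1/4}(\log\log N/\log N)^{1/2}\big)$.*
4. *If $k\ge4$ and $p>4/3$, then $R_N=O_P(N^{-1/4})$.*

*Proof* Put $v=v(\alpha)$. By Proposition 3, $v^N\in V$ with probability tending to one. Geoffrion's theorem and Proposition 4 then give

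$$R_N\le H(v,v^N)+O_P(\eta_N).\tag{9}$$

The last term is absent if the objectives do not depend on $z$. Assertions 1, 3 and 4 follow from (9), Theorem 1 and $|v^N-v|=O_P(N^{-1/2})$.

Let $k=2$. By Theorem 1, for almost every $v$ the function $H(v,w)^3|v-w|^{-s-2}$ is integrable near $w=v$. For $K>0$ and large $N$ put

$$J_N=N^{s/2}\int_{|w-v|\le KN^{-1/2}}H(v,w)^3\,dw.$$

On the domain of integration $N^{1+s/2}\le(K/|w-v|)^{s+2}$, so $NJ_N\to0$. Also $\sum_{N\le(K/h)^2}N^{s/2}\le(K/h)^{s+2}$, so $\sum_NJ_N<\infty$.

Given $\varepsilon>0$, choose $K$ sufficiently large. By (9), Proposition 3 and Markov's inequality, for all large $N$,

$$P[R_N\ge\delta]\le\varepsilon+CJ_N\delta^{-3}\qquad\text{for every }\delta\ge2K\eta_N.$$

Since $p>3/2$, we have $\eta_N=o(N^{-1/3})$ and $\sum\eta_N^3<\infty$. Taking $\delta$ to be any positive multiple of $N^{-1/3}$ proves the first part of assertion 2. For the second part, take $2\varepsilon<\liminf P[R_N\ge\delta_N]$. Then $\delta_N^3\le(2K\eta_N)^3+CJ_N/\varepsilon$ for large $N$, and the right-hand side is summable. □

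## 5 Examples: sharpness of the rates

By a *location problem* we mean problem (1) with $s=1$, objectives $g_i(x,z)=|x-a_i|^2$, a coordinate function as $\bar g_1$, and $(0,1)\subset V$. Such a problem satisfies C.1 and C.3.

We build $X$ from short steep segments, each of which carries the solution for one weight over a short range of levels. A *block* is a quadruple $b=(y,o,h,r)$ with $y\in R^d$, $0<h\le r\le1$ and $0\le o\le1-h$. Its interval is $I_b=[o,o+2h]$.

A family of blocks is *separated* if its vectors $y$ are bounded and there is $c>0$ with the following property. For all distinct blocks $b=(y,o,h,r)$ and $b'=(y',o',h',r')$,

$$|y-y'|^2\ge cr(h+|u-u'|)\quad\text{whenever }u\in I_b,\ u'\in I_{b'},\ |u-u'|<6r.\tag{10}$$

**Proposition 8** *Let a separated family in $R^d$ contain a block with $o=0$. Both for the set and for the front, there is a location problem in $R^{2d+4}$ with $k=d+1$ such that, for all blocks $b=(y,o,h,r)$ of the family,*

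$$H(v,v')\ge c\sqrt{r/h}\,|v-v'|\qquad\text{for }v,v'\in I_b.$$

*Proof* After dilating all vectors $y$, we may assume that (10) holds with $c=8$. For a block $b$ and $u\in I_b$ put

$$\kappa=\tfrac12\sqrt{r/h},\qquad t=\kappa(u-o),\qquad q=(y,u,t).$$

Then $0\le t\le\sqrt{rh}$ and $2\kappa t\le r$. Let $M$ bound the norms of all these points $q$, and put $\tau=(M^2+|q|^2)^{1/2}$. Let $\mathcal K$ be the closed convex hull of all the points $(q,\tau)$.

*Step 1: normals to $\mathcal K$.* Any two generating points satisfy $|\tau'-\tau|^2\le|q'-q|^2/2$. Hence

$$\tau(\tau'-\tau)\ge\langle q,q'-q\rangle+\tfrac14|q'-q|^2.$$

With $A=(2y,\,2u+2\kappa t,\,0,\,0)$, it follows that

$$\langle(q,\tau)-A,\ (q',\tau')-(q,\tau)\rangle\ge\tfrac14|q'-q|^2+2t\big(t'-t-\kappa(u'-u)\big).\tag{11}$$

Within one block the last term vanishes. For different blocks it is at least $-2rh-r|u'-u|$, while

$$|q'-q|^2\ge8rh+4r|u'-u|.$$

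The latter inequality follows from (10) if $|u'-u|<6r$, and from the $u$-coordinate alone otherwise. So the left-hand side of (11) is nonnegative for all generating points $(q',\tau')$, and therefore on all of $\mathcal K$.

*Step 2: the problem.* Let $\Sigma$ be the unit simplex in $R^{d+1}$. Put $X=\mathcal K\times\Sigma$, with coordinates $x=(y,u,t,\tau,\zeta)$, and let $\bar g_1(x)=u$. Choose $\bar y_1,\dots,\bar y_{d+1}\in R^d$ whose convex hull contains all vectors $y$. Define

$$a_i=(2\bar y_i,5,0,0,e_i)\quad(i\le d+1),\qquad a_{d+2}=a_1+e_t,$$

where $e_t$ is the unit vector of the $t$-axis. We use the first $d+1$ objectives for the set and all $d+2$ for the front. In either case $x(\lambda,v)$ is the projection of $a_\lambda=\sum\lambda_ia_i$ onto $X(v)$.

Fix a block and choose $\lambda\in\Sigma$ with $\sum\lambda_i\bar y_i=y$. For $v\in I_b$, let $(q,\tau)$ be the point of this block with $u=v$. The first four components of $a_\lambda$ differ from $A$ by $5-2v-2\kappa t\ge0$ in the $u$-direction, which is the outer normal of $\{u\le v\}$. By Step 1,

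$$x(\lambda,v)=(q,\tau,\lambda).$$

*Step 3: separation.* Let $v<v'$ belong to $I_b$, and put $x^0=x(\lambda,v)$ and $x^1=x(\lambda,v')$. These points agree in $y$ and $\zeta$, and

$$t(x^1)-t(x^0)=\delta:=\kappa(v'-v).$$

Let $\Pi$ be the orthogonal projection onto the span of the vectors $a_i-a_1$, $i\le d+2$. We claim that every efficient point $x$ of the problem with $d+2$ objectives at level $v'$ satisfies

$$|\Pi(x-x^0)|\ge c\delta.\tag{12}$$

This is clear if $t(x)\ge t(x^0)+\delta/2$, because $e_t$ belongs to the span. So suppose that $t(x)<t(x^1)-\delta/2$.

The point $x$ is the projection of $a_{\lambda'}+\sigma e_t$ onto $X(v')$, for some $\lambda'\in\Sigma$ and $\sigma\ge0$. Its $\zeta$-component is $\lambda'$. Hence $w=a_{\lambda'}-a_\lambda$ satisfies $|w|\le C|x-x^1|$. Moreover, $w$ has only $y$- and $\zeta$-components. Since projections are firmly nonexpansive,

$$|x-x^1|^2\le\langle x-x^1,w+\sigma e_t\rangle\le\langle x-x^0,w\rangle\le C|\Pi(x-x^0)|\,|x-x^1|.$$

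As $|x-x^1|\ge\delta/2$, this proves (12).

The efficient set for the first $d+1$ objectives is contained in that for all $d+2$, so (12) proves the assertion for the set. For the front, $f_i-f_1$ is affine with gradient $-2(a_i-a_1)$. Therefore $|f(x)-f(x^0)|\ge c|\Pi(x-x^0)|$, and (12) applies again. □

**Theorem 3** *Both for the set and for the front, there are location problems in dimension at most 10 with the following properties. Here $v,v'\in(0,1)$ are arbitrary distinct levels and $h=|v-v'|$.*

1. *Let $k=2$, and let $\omega:(0,1]\to(0,\infty)$ be nondecreasing with $\int_0^1\omega(h)^3h^{-3}dh<\infty$. There is a problem such that, for every $A>0$, $H(v,v')\ge A\,\omega(Ah)$ for all sufficiently small $h$.*
2. *For $k=3$ there is a problem with $H(v,v')\ge c\,h^{1/2}(\log\frac1h)^{-1/2}(\log\log\frac1h)^{-1}$ for all sufficiently small $h$.*
3. *For every $k\ge4$ there is a problem with $H(v,v')\ge c\,h^{1/2}$.*

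*Proof* In this proof $h$ denotes a block parameter. If $1/h$ is an integer, a *layer* $(h,r)$ consists of blocks with these parameters and $o=ih$, $0\le i<1/h$. Any two levels at distance at most $h$ lie in one interval of the layer. So if a separated family contains this layer, Proposition 8 gives

$$H(v,v')\ge c\sqrt{rh}\qquad\text{for }h/8\le|v-v'|\le h.\tag{13}$$

It remains to choose the layers and their vectors $y$.

We shall use the following way of combining families. Suppose that families numbered by $\nu$ satisfy (10) with a common constant, that the $\nu$th has a single value $r=r_\nu$, and that its vectors $y$ form a set of diameter $d_\nu$. If

$$\sum_\nu(r_\nu+d_\nu)<\infty,\tag{14}$$

we can translate the families along a bounded segment so that the $\nu$th is at distance at least $r_\nu$ from all the others. Their union is separated, because $r(h+|u-u'|)\le7r^2$ in (10).

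*The case $k=2$.* Here $d=1$. For one layer put $\delta=\sqrt{rh}$, $T=\lceil16r/h\rceil$ and

$$y_i=\delta\cdot(i\bmod T).$$

If $|u-u'|<6r$ for points of the intervals numbered $i\ne i'$, then $|i-i'|\le8r/h\le T/2$. Hence $|y_i-y_{i'}|\ge\delta|i-i'|$, while $r(h+|u-u'|)\le4\delta^2|i-i'|$. This proves (10). The sum of $r$ and the diameter of the layer is at most $17\delta^3/h^2$.

The numbers $\beta_m=4^m\omega(2^{-m})^3$, $m\ge0$, are summable. Choose $\gamma_m\ge1$ tending to infinity so slowly that

$$\beta'_m=\gamma_m\Big(2^{-m}+\sum_{j=0}^m2^{-j}\beta_{m-j}\Big)$$

is still summable. For large $m$, use the layer with $h=2^{-m}$ and $\delta=(4^{-m}\beta_m')^{1/3}$. Then $h\le r\le\beta'_m\le1$, and (14) holds. For each fixed $j$,

$$\delta/\omega(2^{j-m})\ge2^{-j}\gamma_m^{1/3}\to\infty.$$

Assertion 1 follows from (13).

*A construction for $d=2,3$.* Let $\varepsilon$ be a bijection from the digits in base $2^d$ onto $\{-1,1\}^d$. Fix $r$ and $0\le J<K\le\infty$, where either $J=0$ or $2^{-dJ}\ge16r$. Take positive numbers $w_j$, $J<j\le K$, with

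$$w_j-\sum_{j<i\le K}w_i\ge c\sqrt r\,2^{-dj/2}.\tag{15}$$

We use layers $(2^{-dm},r)$ with $J\le m\le K$ and $2^{-dm}\le r$. To the block whose left endpoint has the expansion $o=0.o_1\dots o_m$ we assign

$$y=\sum_{j=J+1}^mw_j\,\varepsilon(o_j).$$

To check (10), take distinct blocks with $|u-u'|<6r$. Then $|o-o'|\le8r$. By the choice of $J$, the residues of $o$ and $o'$ modulo $2^{-dJ}$ are at distance at least $|o-o'|$. In particular, the two words formed by the digits after position $J$ are different.

Let $j$ be the first position at which they differ, allowing one word to have ended. Each of $h$, $h'$ and $|o-o'|$ is at most $2^{-d(j-1)}$, so

$$h+|u-u'|\le4\cdot2^{-d(j-1)}.$$

In some coordinate, $y$ and $y'$ differ by at least the left-hand side of (15). This proves (10).

*The case $k=3$.* Here $d=2$. For large $\nu$ put $r=2^{-\nu}\nu^{-2}$ and $K=2^{\nu+1}$, and use the layers with $2^\nu<m\le K$. Let $J$ be the largest integer with $4^{-J}\ge16r$, and take

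$$w_j=\sqrt r\,(K+1-j)2^{-j}.$$

Then (15) holds with $c=1$. The diameter of this family is at most $C\sqrt r\,K2^{-J}\le CrK\le C\nu^{-2}$, so (14) holds. In these layers $2^\nu$ has the order of $\log\frac1h$. Thus (13) gives assertion 2.

*The case $k\ge4$.* Take $d=3$, $r=1$, $J=0$, $K=\infty$ and $w_j=8^{-j/2}$, with all layers $m\ge0$. Condition (15) holds because $1/(\sqrt8-1)<1$, and the vectors $y$ are bounded. Now (13) proves assertion 3 for $k=4$. For larger $k$, repeat an objective. This leaves the efficient set unchanged and does not decrease distances between images. □

**Theorem 4** *Let $\xi$ be uniform on $[0,1]$ and let the sample be independent. Both for the set and for the front, there are location problems with the following properties at every $\alpha\in(0,1)$.*

1. *For $k=2$ and any given nonincreasing sequence $\delta_N>0$ with $\sum\delta_N^3<\infty$, we have $R_N/\delta_N\to\infty$ in probability.*
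2. *For $k=3$ we have $N^{-1/4}(\log N)^{-1/2}(\log\log N)^{-1}/R_N=O_P(1)$.*
3. *For $k\ge4$ we have $N^{-1/4}/R_N=O_P(1)$.*

*Proof* Here $v=1-\alpha$ and $R_N=H(v,v^N)$. The variable $\sqrt N(v^N-v)$ has a nondegenerate normal limit. So $A^{-1}\le\sqrt N|v^N-v|\le A$ with limiting probability arbitrarily close to one when $A$ is large. Now apply Theorem 3. For assertion 1 use $\omega(h)=\delta_{\lfloor h^{-2}\rfloor}$, for which

$$\int_0^1\omega(h)^3h^{-3}dh=\tfrac12\sum_N\delta_N^3.\qquad\square$$

*Remark 1* The loss is not peculiar to the empirical estimator. In a problem from Theorem 3, let $\xi$ be normal with unit variance and unknown mean. Consider two means for which the quantiles are $v$ and $v+N^{-1/2}$, both in $(0,1)$. The two laws of the sample are at total variation distance less than $0.4$. Hence, under one of them, any estimator has error at least $H(v,v+N^{-1/2})/2$ with probability at least $0.3$.

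## 6 Conclusion: discussion

Under individual probability constraints, the square root in the stability bound is exceptional for efficient sets with at most three objectives and for fronts with at most four. With one more objective it can be attained at every level. This happens even though each fixed weighted-sum solution of a location problem converges at the rate $N^{-1/2}$ for almost every $\alpha$. Results for individual scalarizations therefore do not determine the accuracy of the efficient set. Likewise, transferring the bound for the set to the front by Lipschitz continuity gives a suboptimal rate for two, three and four objectives.

For $k=2$, Theorems 2 and 4 give an exact summability criterion, and for $k\ge4$ they give the exact order. For $k=3$ they determine the powers of $N$ and $\log N$, but leave a gap of $(\log\log N)^{3/2}$. The lower bounds describe the worst problems satisfying our assumptions and use irregular convex sets $X$, so particular models may converge faster. Joint probability constraints and dependent samples are not treated here.
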